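# STECHKIN'S THEOREM IN ARBITRARY SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We prove that every infinite-dimensional separable real Banach space $X$ has a bounded Markushevich basis whose $m$-term approximation classes $\mathcal A^\alpha_s$ are weighted Lorentz spaces of coefficients, for all $\alpha>0$ and $0<s\le\infty$. The basis can be chosen so that thresholding attains all these rates if and only if $X$ is isomorphic to $c_0$ or has an unconditional spreading model other than $c_0$. This covers $C[0,1]$ and all separable spaces of finite cotype, with or without the approximation property. In these spaces, for elements with at least a logarithmic rate of approximation, $m+\omega_m$ thresholding steps match the best $m$-term error up to a constant factor and an additive remainder. Arbitrarily slow growth of $\omega_m\to\infty$ and arbitrarily fast decay of the remainder can be prescribed before the basis is chosen. For Schauder bases we give a sufficient condition of local complementation, and we show that both existence statements can fail in spaces that have Schauder bases.

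*Key words and phrases:* best $m$-term approximation, approximation class, Lorentz space, thresholding, Markushevich basis, Schauder basis, spreading model.

## 1. Introduction

Throughout, $X$ is a real, separable, infinite-dimensional Banach space. A *basis* of $X$ means a bounded Markushevich basis. This is a sequence $\mathcal S=\{g_k\}_{k\ge1}$ with dense span, having biorthogonal functionals $g_k^*$ that separate points and satisfy
$$b:=\sup_k\max(\|g_k\|,\|g_k^*\|)<\infty .$$
Schauder bases are always assumed to be quasi-normed, so they are bases in this sense. We write $c(f)=\{g_k^*(f)\}$, and $c^\star(f)$ for the decreasing rearrangement of $|c(f)|$. Let $\Sigma_m$ be the set of combinations of at most $m$ basis vectors, and put
$$\sigma_m(f)=\operatorname{dist}(f,\Sigma_m),\qquad m\ge0. \tag{1}$$

For a non-negative sequence $a$ let $\|a\|_{\alpha,s}=(\sum_{m\ge1}(m^\alpha a_m)^s/m)^{1/s}$, read as $\sup_m m^\alpha a_m$ when $s=\infty$. A *weight* is a positive non-decreasing sequence $w$ with $\sup_m w_{2m}/w_m<\infty$. For $\alpha>0$ and $0<s\le\infty$, the *approximation class* $\mathcal A^\alpha_s$ and the *smoothness space* $\mathcal K^{1/\alpha}_s(w)$ consist of the $f\in X$ for which, respectively,
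$$\|f\|_{\mathcal A^\alpha_s}:=\|f\|+\|\{\sigma_m(f)\}\|_{\alpha,s},\qquad \|f\|_{\mathcal K^{1/\alpha}_s(w)}:=\|\{w_mc_m^\star(f)\}\|_{\alpha,s} \tag{2}$$
is finite. For $w_m=m^{1/p}$ the second quantity is the Lorentz norm $\|c(f)\|_{\ell_{\tau,s}}$ with $1/\tau=\alpha+1/p$, and we denote the space by $\mathcal K^\tau_s$.

**Remark 1.1.** The symbols $\lesssim$ and $\asymp$ denote inequalities and equivalences up to constants that do not depend on the vectors, sets and integers involved. Equality of two classes includes equivalence of their quasi-norms unless we say "as sets".

The model for all characterizations of $\mathcal A^\alpha_s$ is due to Stechkin and to DeVore and Temlyakov.

**Theorem 1.1** ([18, 8]). *For an orthonormal basis of a Hilbert space, $\mathcal A^\alpha_s=\mathcal K^\tau_s$ with $1/\tau=\alpha+1/2$.*

Gribonval and Nielsen [11] asked how much of this survives in a Banach space. For general Schauder bases they obtained two embeddings with a gap between them. They closed the gap when $X$ lies between $\ell_{p,1}$ and $\ell_{p,\infty}$, and they characterized the classes $\mathcal G^\alpha_s$ associated with thresholding when the basis is quasi-greedy and democratic. Both hypotheses imply the *sandwich property*
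$$\Phi(m)\,c_m^\star(f)\lesssim\|f\|\quad(f\in X),\qquad\text{where}\quad \Phi(m):=\sup_{|A|\le m,\ \pm}\Big\|\sum_{k\in A}\pm g_k\Big\|. \tag{3}$$
Their results were extended in [10, 20, 4, 3]. In particular, Wojtaszczyk [20] proved that an unconditional basis satisfies $\mathcal A^\alpha_s=\mathcal G^\alpha_s$ only if it is democratic.

These theorems start from a good basis, and the existence of such a basis depends on the geometry of $X$. Dilworth, Kalton and Kutzarova [9] constructed a quasi-greedy democratic basis when $X$ has a Schauder basis and a *complemented* subspace with a symmetric basis and finite cotype. They also proved that $C[0,1]$ has no quasi-greedy Schauder basis. See [1] for a survey. We shall see that some spaces have no basis at all with property (3).

The purpose of this paper is to show that Stechkin's characterization nevertheless requires nothing of the space. In Section 3 we construct, in every $X$, a basis with $\mathcal A^\alpha_s=\mathcal K^{1/\alpha}_s(w)$ for one weight $w$ and all $\alpha,s$. In Section 4 we determine exactly the spaces and weights for which one can also have $\mathcal G^\alpha_s=\mathcal A^\alpha_s$. Section 5 gives a sufficient condition for the basis to be a Schauder basis, and shows that this cannot be required in general. Section 6 contains examples.

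## 2. Notations and definitions

For a finite set $\Lambda$ let $P_\Lambda f=\sum_{k\in\Lambda}g_k^*(f)g_k$. For signs $\eta=\{\eta_k\}$ let $\mathbf 1_{\eta A}=\sum_{k\in A}\eta_kg_k$, and write $\mathbf 1_A$ when all signs are positive. We denote by $c|_A$ the sequence equal to $c$ on $A$ and to zero elsewhere.

The sets $\Sigma_m$ are closed, so every $f$ has an approximant in $\Sigma_m$ with error at most $2\sigma_m(f)$. The class $\mathcal A^\alpha_s$ is a quasi-Banach space [7, Chap. 7], and
$$\|f\|_{\mathcal A^\alpha_s}\lesssim N^\alpha\|f\|,\qquad f\in\Sigma_N. \tag{4}$$
We also use the quantity
$$|f|_{\log}:=\sup_{k\ge0}\ \log(k+2)\,\sigma_k(f),$$
which satisfies $|f|_{\log}\lesssim\|f\|_{\mathcal A^\alpha_s}$ for every $\alpha,s$.

**Definition 2.1.** A finite set $\Lambda$ is *greedy* for a sequence $c$ if $|c_k|\ge|c_l|$ whenever $k\in\Lambda$ and $l\notin\Lambda$. We put
$$\gamma_m(f)=\sup\{\|f-P_\Lambda f\|:\ \Lambda\text{ greedy for }c(f),\ |\Lambda|\ge m\}.$$
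The class $\mathcal G^\alpha_s$ is defined like $\mathcal A^\alpha_s$, with $\gamma_m$ in place of $\sigma_m$. The basis is *$\alpha$-greedy* if $\mathcal A^\alpha_\infty=\mathcal G^\alpha_\infty$ as sets. It is *super-democratic* if $\|\mathbf 1_{\eta A}\|\asymp\Phi(|A|)$.

The greedy error used in [11] lies between $\sigma_m$ and our $\gamma_m$. Hence $\mathcal A^\alpha_s=\mathcal G^\alpha_s$ in our sense implies the same equality in theirs.

**Definition 2.2.** A finite set $A\subset\mathbb N$ is *admissible* if $|A|\le\min A$. Let $U$ be a Banach sequence space in which the unit vectors are a normalized basis, and whose norm is unchanged by changes of sign and by increasing maps of the indices. A sequence $\{y_k\}$ in $X$ *generates* $U$ if
$$\Big\|\sum_{k\in A}c_ky_k\Big\|\asymp\|c|_A\|_U\qquad\text{for all admissible }A. \tag{5}$$
We then call $U$ a *spreading model* of $X$. Its *fundamental function* $\varphi(m)$ is the norm of a sum of $m$ distinct unit vectors, with $\varphi(0)=0$.

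Thus our spreading models are always unconditional, and are taken up to equivalence of norms. The function $\varphi$ is a weight, and it is bounded exactly when $U=c_0$. We need Rosenthal's $\ell_1$ theorem [13, Theorem 2.e.5] and the following known facts.

**Theorem 2.1.**

1. (Brunel and Sucheston [6]; see [2].) *A bounded sequence with no convergent subsequence has a subsequence $\{x_k\}$ such that $\{x_{2k-1}-x_{2k}\}$ generates a spreading model. In particular, every $X$ has a spreading model.*
2. (Odell [15].) *A normalized weakly null sequence has a subsequence $\{y_k\}$ such that $\|\sum_{k\in A}c_ky_k\|\le3\|\sum_kc_ky_k\|$ for all admissible $A$ and all finitely supported $c$.*
3. ([13, Proposition 3.a.4].) *Averaging over successive disjoint intervals is a projection of norm at most $2$ on $U$.*

By part 3, for an interval $B$ of length $M$,
$$\frac{\varphi(M)}M\sum_{k\in B}|c_k|\le2\|c|_B\|_U. \tag{6}$$
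Hence either $\varphi(m)/m\to0$ or $U=\ell_1$. In the second case we use the usual norm of $\ell_1$.

Finally, let $E_m(c)=\inf_{|D|\le m}\|c|_{D^c}\|_U$. If $k\ge1$ and $\Lambda$ is greedy for $c$ with $|\Lambda|\ge m$, then
$$\varphi(k)\,c^\star_{m+k}\le E_m(c),\qquad \|c|_{\Lambda^c}\|_U\le2E_m(c). \tag{7}$$
The first inequality holds because $D$ misses at least $k$ of the $m+k$ largest entries. The second holds because $|D\setminus\Lambda|\le|\Lambda\setminus D|$, which gives $\|c|_{D\setminus\Lambda}\|_U\le\|c|_{\Lambda\setminus D}\|_U$.

## 3. Best m-term approximation in a general separable space

Here is the main result.

**Theorem 3.1.** *Let $U$ be any spreading model of $X$, with fundamental function $\varphi$. Let non-negative integers $\omega_m\to\infty$ and numbers $\varepsilon_m>0$ be given for $m\ge0$. There are a basis of $X$ and a constant $C$ with the following properties.*

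1. *For all $\alpha>0$ and $0<s\le\infty$,*
$$\mathcal A^\alpha_s=\mathcal K^{1/\alpha}_s(\varphi). \tag{8}$$
*Every null sequence $c$ with $\|\{\varphi(m)c_m^\star\}\|_{\alpha,s}<\infty$ is the coefficient sequence of an element of this space.*
2. *If $|f|_{\log}<\infty$, and the finite set $\Lambda$ contains both $\{1,\dots,\omega_m\}$ and a greedy set for $c(f)$ of cardinality $m+\omega_m$, then*
$$\|f-P_\Lambda f\|\le C\big(\sigma_m(f)+\varepsilon_m|f|_{\log}\big). \tag{9}$$
3. *If $U\ne c_0$, then for all $f$ with $|f|_{\log}<\infty$ and all $m$,*
$$\gamma_{m+\omega_m}(f)\le C\big(\sigma_m(f)+\varepsilon_m|f|_{\log}\big), \tag{10}$$
*and $\mathcal G^\alpha_s=\mathcal A^\alpha_s$ for all $\alpha,s$.*

**Remark 3.1.**

1. No complementation and no approximation property is assumed. The space $X$ need not even contain $U$.
2. In general one can neither drop the last term of (10) nor keep $\omega_m$ bounded; see Remark 5.1.
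3. The basis is adapted to $X$ alone. We make no claim about the rate at which it approximates a class of functions given in advance.
4. Formula (16) below is the block construction of [9], which has a predecessor in [19]. Spreading models other than $c_0$ are used in [9] to find quasi-greedy basic *sequences*. We also use a device of Ovsepian and Pełczyński [16]. The new point is estimate (14). It concerns only sparse vectors and disregards a few of their coordinates. This makes it attainable in every space, yet it still determines all the approximation classes.

We fix some notation for the proof. Decreasing $\omega_m$ or $\varepsilon_m$ strengthens the theorem. So we assume that $\omega_m\le m$, that $\varepsilon_m\le2^{-m}$, and that $\varepsilon_m$ is non-increasing.

Split $\mathbb N$ into successive intervals $B_1,B_2,\dots$ of lengths $M_1,M_2,\dots$, and put
$$N_n=M_1+\dots+M_n,\qquad I_n=\{1,\dots,N_n\},\qquad \theta_n=\varphi(M_n)/M_n,$$
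with $N_0=0$ and $I_0=\emptyset$. Choose each $M_j$ in turn so large that
$$M_j\ge8N_{j-1},\quad\text{and}\quad 2N_{j-1}\theta_j\le1\ \text{ if }U\ne\ell_1, \tag{11}$$
$$(1+N_{j-1})^2\le2^{-j}\varepsilon_{N_{j-1}}\log N_j, \tag{12}$$
and so that, for all $m>N_j$,
$$\omega_m\ge N_{j-1},\quad\text{and}\quad\varphi(\omega_m-N_{j-1})\ge N_{j-1}\ \text{ if }U\ne c_0. \tag{13}$$

The proof rests on three lemmas.

**Lemma 3.1.** *A basis has all the properties in Theorem 3.1 provided that*
$$\|f-P_{I_n}f\|\lesssim\|c(f)|_{I_n^c}\|_U\lesssim\|f\|\qquad\text{for all }n\ge0,\ f\in\Sigma_{2N_{n+3}}. \tag{14}$$

**Lemma 3.2.** *There is a countable biorthogonal system in $X$, possibly unbounded, whose vectors have dense span and whose functionals separate points, and which contains a bounded subsystem $\{(v_k,v_k^*)\}_{k\ge1}$ with the following properties.*

1. *For admissible $A$ and finitely supported $c$,*
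$$\Big\|\sum_{k\in A}c_kv_k\Big\|\lesssim\|c|_A\|_U\lesssim\Big\|\sum_kc_kv_k\Big\|. \tag{15}$$
2. *If $H$ is spanned by finitely many vectors of the system, there is $k(H)$ such that $\|v\|\le3\|h+v\|$ for all $h\in H$ and $v\in\operatorname{span}\{v_k:k\ge k(H)\}$.*

Given bounded sequences $\{y_k\}$ and $\{z_n\}$ in $X$, let $\bar y_n$ be the mean of the $y_k$ over $B_n$, and define
$$g_k=y_k-\bar y_n+\theta_nz_n\quad(k\in B_n). \tag{16}$$
We also put
$$V_n=\operatorname{span}\{y_k-\bar y_n:k\in B_n\},\qquad\lambda_n(c)=\theta_n\sum_{k\in B_n}c_k.$$

**Lemma 3.3.** *Let $U\ne\ell_1$. Suppose that the vectors (16) form a basis and that, uniformly in $n$,*

(a) *$\|\sum c_ky_k\|\asymp\|c\|_U$ when $c$ vanishes on $I_n$ and has at most $2N_{n+3}$ non-zero entries;*

(b) *$|\lambda_n(c)|\lesssim\|\sum c_kg_k\|$ for finitely supported $c$;*

(c) *$\|y\|\lesssim\|h+y\|$ for $h\in\operatorname{span}\{g_k:k\in I_n\}$ and $y\in\sum_{j>n}V_j$.*

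*Then (14) holds.*

*Proof of Lemma 3.1.* Estimating the coordinates in $I_n$ one at a time, we get from (14)
$$\|f\|\lesssim(1+N_n)\|c(f)\|_U,\qquad\|c(f)\|_U\lesssim(1+N_n)\|f\|\qquad(f\in\Sigma_{2N_{n+3}}). \tag{17}$$
Given $m\ge0$, let $n=n(m)$ be the least $n\ge0$ with $m\le N_{n+2}$. Either $n=0$ or $m>N_{n+1}$. So (12) and (13) give $N_n\le\log(m+1)$ and $N_n\le\omega_m$. If $U\ne c_0$, they also give $N_n\le\varphi(\omega_m-N_n)$.

*Comparison of the errors in $X$ and in $U$.* Let $|f|_{\log}<\infty$ and $c=c(f)$. Choose $f_j\in\Sigma_{N_j}$ with $\|f-f_j\|\le2\sigma_{N_j}(f)$. For $j\ge n+3$, the difference $d_j=f_{j+1}-f_j$ belongs to $\Sigma_{2N_{j+1}}$ and has norm at most $4|f|_{\log}/\log N_j$.

Apply (17) with index $j-2$, then use (12) and $N_{j-1}\ge m$. For every finite $\Lambda$ this gives
$$\|c(d_j)\|_U+\|d_j-P_\Lambda d_j\|\lesssim(1+N_{j-2})^2\|d_j\|\lesssim2^{-j}\varepsilon_m|f|_{\log}.$$
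Therefore $r=f-f_{n+3}=\sum_{j\ge n+3}d_j$ satisfies
$$\|c(r)\|_U+\|r-P_\Lambda r\|\lesssim\varepsilon_m|f|_{\log}. \tag{18}$$

Take $p\in\Sigma_m$ with $\|f-p\|\le2\sigma_m(f)$. The vector $f_{n+3}-p$ lies in $\Sigma_{2N_{n+3}}$ and has norm at most $4\sigma_m(f)$. Outside the support of $p$ we have $c=c(f_{n+3}-p)+c(r)$. The right half of (14) and (18) yield
$$E_{m+N_n}(c)\lesssim\sigma_m(f)+\varepsilon_m|f|_{\log}. \tag{19}$$
If $\Lambda\supset I_n$ is finite, apply the left half of (14) to $f_{n+3}-P_\Lambda f_{n+3}$. With (18), this gives
$$\|f-P_\Lambda f\|\lesssim\|c|_{\Lambda^c}\|_U+\varepsilon_m|f|_{\log}. \tag{20}$$

*Parts 2 and 3.* Since $N_n\le\omega_m$, inequality (9) follows from (20), (7) and (19).

Now let $U\ne c_0$, and let $\Lambda$ be greedy with $|\Lambda|\ge m+\omega_m$. The same three inequalities bound $\|f-P_{\Lambda\cup I_n}f\|$ by the right side of (10). If $I_n\neq\emptyset$, we also have, by (7),
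$$\|P_{I_n\setminus\Lambda}f\|\le bN_nc^\star_{m+\omega_m}\le b\,\varphi(\omega_m-N_n)\,c^\star_{m+\omega_m}\le bE_{m+N_n}(c).$$
Together with (19), this proves (10). In particular $\gamma_{2m}(f)\lesssim\sigma_m(f)+2^{-m}|f|_{\log}$ for $m\ge0$. Since $\sigma_m\le\gamma_m$, we obtain $\mathcal G^\alpha_s=\mathcal A^\alpha_s$.

*Part 1.* By (7), (19) and $N_n\le m$,
$$\varphi(m)c^\star_{3m}(f)\lesssim\sigma_m(f)+2^{-m}|f|_{\log}.$$
Together with $c_1^\star(f)\le b\|f\|$, this shows that $\mathcal A^\alpha_s$ embeds in $\mathcal K^{1/\alpha}_s(\varphi)$.

Conversely, let $c$ be a null sequence with $R:=\|\{\varphi(m)c^\star_m\}\|_{\alpha,s}<\infty$. Put $\beta_l=\varphi(2^l)c^\star_{2^l}$, so that $R\asymp\|\{2^{l\alpha}\beta_l\}_{l\ge0}\|_{\ell_s}$. Let $c^{(l)}$ consist of the entries of $c$ whose rank in decreasing order of modulus lies in $[2^l,2^{l+1})$. Then $\|c^{(l)}\|_U\le\beta_l$, and (17) with $n=n(2^l)$ gives
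$$\Big\|\sum_kc_k^{(l)}g_k\Big\|\lesssim(1+l)\beta_l\lesssim(1+l)2^{-l\alpha}R.$$
The sum of these vectors over $l$ converges to some $f$ with $c(f)=c$ and $|f|_{\log}\lesssim R$. It is the only element of $X$ with these coefficients.

Apply (20) with $m=2^l$, taking for $\Lambda$ the union of $I_n$ and the positions of the $2^l-1$ largest entries. We obtain
$$\sigma_{2^{l+1}}(f)\lesssim\sum_{i\ge l}\beta_i+2^{-2^l}R .$$
The discrete Hardy inequality now gives $\|f\|_{\mathcal A^\alpha_s}\lesssim R$. $\square$

*Proof of Lemma 3.2.* We first find a sequence $\{u_i\}$ satisfying (15). Take a sequence that generates $U$. If it has a subsequence equivalent to the unit basis of $\ell_1$, that subsequence will do. Otherwise it has a weakly Cauchy subsequence. Differences of successive pairs in a sparse enough further subsequence are weakly null and still generate $U$. Theorem 2.1(2) then provides $\{u_i\}$.

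Property (15) passes, with uniform constants, to all sequences $\{u_{i_k}-u_{i_k'}\}$ with $i_1<i_1'<i_2<\cdots$. Since (15) bounds each single coefficient, it also survives perturbing the $k$th vector by at most $\delta2^{-k}$, for a small fixed $\delta>0$.

Fix a dense sequence $\{\xi_k\}$ in $X$ and a sequence $\{\xi_k^*\}$ in $X^*$ that separates points. Before step $k$ we have a finite biorthogonal system, whose vectors span a space $H_k$. Choose a finite set $\Gamma_k\supset\Gamma_{k-1}$ of functionals which contains those of the system, and which contains norm-one functionals norming $H_k$ within a factor $2$.

The common kernel of $\Gamma_k$ has finite codimension, and $\{u_i\}$ is bounded. So there are $i_k<i'_k$, beyond all earlier indices, and a vector $v_k$ in this kernel within $\delta2^{-k}$ of $u_{i_k}-u_{i_k'}$. For $h\in H_k$ and any $v$ in the kernel we have $\|h\|\le2\|h+v\|$, hence $\|v\|\le3\|h+v\|$. In particular there is a functional $v_k^*$ vanishing on $H_k$, with $v_k^*(v_k)=1$ and $\|v_k^*\|\le3/\|v_k\|$. Add the pair $(v_k,v_k^*)$ to the system.

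We finish step $k$ with Markushevich's procedure, in which sums run over the pairs $(e,e^*)$ of the current system. If $x=\xi_k-\sum e^*(\xi_k)e$ is non-zero, add it together with a functional that vanishes on the earlier vectors and equals $1$ at $x$. Next, if $x^*=\xi_k^*-\sum\xi_k^*(e)e^*$ is non-zero, add it together with a vector that is annihilated by the earlier functionals and on which $x^*$ equals $1$.

The two spans of the resulting system contain all $\xi_k$ and all $\xi_k^*$. The $v_k$ satisfy (15), so both $\{v_k\}$ and $\{v_k^*\}$ are bounded. Property 2 holds because $\Gamma_k$ annihilates $v_i$ for all $i\ge k$. $\square$

*Proof of Lemma 3.3.* Let $f\in\Sigma_{2N_{n+3}}$, and write $c=c(f)$ and $\lambda_j=\lambda_j(c)$. The vectors $a_j=\bar y_j/\theta_j$ are bounded, by (a). From (16),
$$f=P_{I_n}f+y+\sum_{j>n}\lambda_jz_j,\qquad y=\sum_{k\notin I_n}c_ky_k-\sum_{j>n}\lambda_ja_j\in\sum_{j>n}V_j. \tag{21}$$
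By (11), $\theta_j\le1/(2N_{n+3})$ for $j\ge n+4$. Hence
$$\sum_{j\ge n+4}|\lambda_j|\le\max_{k\notin I_n}|c_k|.$$
Only three indices $j>n$ remain, and for them we can use either (6) or (b). Thus
$$\sum_{j>n}|\lambda_j|\lesssim\min\big(\|c|_{I_n^c}\|_U,\ \|f\|\big).$$
The left half of (14) now follows from (21) and (a).

For the right half, (21) gives $\|P_{I_n}f+y\|\lesssim\|f\|$. So $\|y\|\lesssim\|f\|$ by (c). Therefore $\|\sum_{k\notin I_n}c_ky_k\|\lesssim\|f\|$, and we apply (a). $\square$

*Proof of Theorem 3.1.* We start from the system of Lemma 3.2, listed as a sequence of pairs.

*Making a pair bounded* [16]. Let $(x,x^*)$ and $M-1$ of the pairs $(v_k,v_k^*)$, renumbered as $(v_{(j)},v_{(j)}^*)$, form a biorthogonal system, where $M$ is a power of $2$. Let $\chi_0,\dots,\chi_{M-1}$ be the orthonormal Haar basis of $\mathbb R^M$. Then $\chi_0(i)=M^{-1/2}$ and $\sum_{j\ge1}|\chi_j(i)|\le1+\sqrt2$. The $M$ pairs
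$$\Big(M^{-1/2}x+\sum_{j\ge1}\chi_j(i)v_{(j)},\ \ M^{-1/2}x^*+\sum_{j\ge1}\chi_j(i)v^*_{(j)}\Big),\qquad 1\le i\le M,$$
are biorthogonal and have the same two spans as the original ones. If $M$ is large, their norms are at most a constant $C_0$ that does not depend on $(x,x^*)$.

*The construction.* Let $\kappa>0$ be a constant, specified below. Stage $r=1,2,\dots$ has three steps.

1. Take the first pair of the system that has not yet been used. Take also the pairs $(\bar y_n,\sum_{k\in B_n}y_k^*)$ for the blocks $B_n$ filled at stage $r-1$.
2. Make each of these pairs bounded as above, using unused $v_k$. Multiply the resulting vectors by $\kappa$ and the functionals by $1/\kappa$. Call the new pairs $(z_n,z_n^*)$, $n\in J_r$, where $J_1,J_2,\dots$ are successive intervals of $\mathbb N$.
3. For each $n\in J_r$ in turn, choose $(y_k,y_k^*)$, $k\in B_n$, among the unused pairs $(v_i,v_i^*)$, in increasing order. Their indices $i$ must exceed all indices used before, the number $2N_{n+2}$, and $k(H)$, where $H$ is the span of the vectors used so far.

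Define $g_k$ by (16). With $\bar y_n^*$ the mean of the $y_k^*$ over $B_n$, put
$$g_k^*=y_k^*-\bar y_n^*+z_n^*/\varphi(M_n)\qquad(k\in B_n).$$
The pairs $(z_n,z_n^*)$ are biorthogonal. Every $z_j^*$ vanishes on every $V_n$, and every $y_k^*-\bar y_n^*$ with $k\in B_n$ vanishes on every $z_j$. So for $k,l\in B_n$,
$$g_k^*(g_l)=\delta_{kl}-1/M_n+\theta_n/\varphi(M_n)=\delta_{kl},$$
while $g_k^*(g_l)=0$ when $k$ and $l$ lie in different blocks. Both sequences are bounded.

Summing (16) over $B_n$ shows that the span of the $g_k$ contains every $z_n$, and hence every $V_n$. It therefore contains all vectors that entered steps 1 and 2, including every $\bar y_n$. So it contains all vectors of the original system. The same argument applies to the functionals. Thus $\{g_k\}$ is a basis.

Condition (a) follows from (15), because the sets in question are admissible in the numbering of the $v_i$. Condition (b) holds because $\lambda_n(c(f))=z_n^*(f)$. Condition (c) holds with constant $3$, by step 3. If $U\ne\ell_1$, we take $\kappa=1$, and Lemmas 3.3 and 3.1 complete the proof.

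*The case $U=\ell_1$.* Now $\theta_j=1$, and the left half of (14) is trivial. In the notation of (21), let $A$ be the support of $c|_{I_n^c}$ and let $S=\sum_{k\in A}|c_k|$. Then $\sum_{j>n}|\lambda_j|\le S$, so (c) gives
$$\|y\|\le3\|f\|+3C_0\kappa S.$$
For $k\in B_j$ with $j>n$, the coefficient of $y_k$ in $y$ is $c_k-\lambda_j/M_j$. Let $C_1$ be the constant in the right half of (15). Then
$$S\le C_1\|y\|+\sum_{j>n}|\lambda_j|\frac{|A\cap B_j|}{M_j}\le C_1\|y\|+\frac{3C_0}\kappa\|f\|+\frac S4 .$$
Here we used $\|z_j^*\|\le C_0/\kappa$ for $j\le n+3$, and (11) for $j\ge n+4$. With $\kappa=1/(12C_0C_1)$ we obtain $S\lesssim\|f\|$. So (14) holds, and Lemma 3.1 applies. $\square$

## 4. Sharpness results

We now show that Theorem 3.1 accounts for every space in which thresholding can be rate-optimal, apart from $c_0$ itself.

**Theorem 4.1.** *The following conditions on $X$ are equivalent.*

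1. *For some basis and some weight $w$, $\mathcal A^\alpha_s=\mathcal G^\alpha_s=\mathcal K^{1/\alpha}_s(w)$ for all $\alpha,s$.*
2. *For some basis and some $\alpha,s$, $\mathcal A^\alpha_s=\mathcal G^\alpha_s$ as sets.*
3. *$X$ has a super-democratic basis.*
4. *$X$ is isomorphic to $c_0$ or has a spreading model other than $c_0$.*

*An unbounded weight $w$ can occur in condition 1 if and only if $w\asymp\varphi$ for some spreading model of $X$.*

The following lemma supplies the necessary condition. Its proof uses test vectors of the kind found in [10, 20].

**Lemma 4.1.** *If $\mathcal A^\alpha_s\subset\mathcal G^\alpha_\infty$ as sets, then*
$$\Phi(m)\,c^\star_m(f)\lesssim(N/m)^\alpha\|f\|,\qquad f\in\Sigma_N,\ 1\le m\le N. \tag{22}$$

*Proof.* We first claim that there are $n_0$ and $C$ such that
$$m^\alpha\gamma_m(f)\le C\|f\|_{\mathcal A^\alpha_s} \tag{23}$$
for all $m$ and all $f$ with finite support in $(n_0,\infty)$.

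Suppose not. Then we can choose $f_1,f_2,\dots$ with successive finite supports, and greedy sets $\Lambda_j\subset\operatorname{supp}f_j$, such that
$$|\Lambda_j|^\alpha\rho_j\ge j,\qquad\text{where }\rho_j=\|f_j-P_{\Lambda_j}f_j\|.$$
At each step $\|f_j\|_{\mathcal A^\alpha_s}$ can be as small as we like. We make it so small that $f=\sum f_j$ converges in $\mathcal A^\alpha_s$, that $\|f_j\|\le2^{-j}\min_{i<j}\rho_i$, and that the coefficients of $f_j$ are smaller in modulus than all earlier non-zero coefficients. Then $\Lambda_j\cup\bigcup_{i<j}\operatorname{supp}f_i$ is greedy for $c(f)$ and leaves an error of at least $\rho_j/2$. So $f\notin\mathcal G^\alpha_\infty$, a contradiction.

For the moment let all supports lie in $(n_0,\infty)$. Take $f\in\Sigma_N$ with $t=c_m^\star(f)>0$, and a finite set $A$ disjoint from its support. Put $\Lambda=\{k:|g_k^*(f)|\ge t\}$. Both $\Lambda$ and $\Lambda\cup A$ are greedy for the coefficients of $f+t\mathbf 1_{\eta A}$, and both have at least $m$ elements. By (23) and (4),
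$$t\|\mathbf 1_{\eta A}\|\le2\gamma_m(f+t\mathbf 1_{\eta A})\le C'm^{-\alpha}\big(N^\alpha\|f\|+|A|^\alpha\,t\|\mathbf 1_{\eta A}\|\big).$$
Choose $\delta>0$ with $C'\delta^\alpha\le1/2$. For $|A|\le\delta m$ we obtain
$$c_m^\star(f)\,\|\mathbf 1_{\eta A}\|\lesssim(N/m)^\alpha\|f\|. \tag{24}$$
This is trivially true when $|A|=1$. Splitting $A$ into a bounded number of pieces, we get (24) whenever $|A|\le m$.

If $A$ meets the support of $f$, choose an $m$-element set $D$ disjoint from both. Applying (24) twice gives $\|\mathbf 1_{\eta A}\|\lesssim\|\mathbf 1_D\|$ and $c_m^\star(f)\|\mathbf 1_D\|\lesssim(N/m)^\alpha\|f\|$. So disjointness is not needed.

It remains to remove the restriction on the supports. For $m\le2n_0$, (22) is trivial. For $m>2n_0$, let $f'=f-P_{\{1,\dots,n_0\}}f$. Then $\|f'\|\lesssim\|f\|$ and $c_m^\star(f)\le c^\star_{m-n_0}(f')$. A set of at most $m$ integers is the union of a subset of $\{1,\dots,n_0\}$ and two subsets of $(n_0,\infty)$ of size at most $m-n_0$. So (24) for $f'$ and $m-n_0$ gives (22). $\square$

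*Proof of Theorem 4.1.*

1.⇒2. is immediate.

2.⇒3. Since $\gamma_m$ is non-increasing, $\mathcal G^\alpha_s\subset\mathcal G^\alpha_\infty$. Apply (22) to $f=\mathbf 1_{\eta A}$ with $m=N=|A|$.

3.⇒4. If $\Phi$ is bounded, convexity gives $\|\sum c_kg_k\|\asymp\max|c_k|$, so $X$ is isomorphic to $c_0$. Otherwise apply Theorem 2.1(1) to $\{g_k\}$. The resulting spreading model has $\varphi(m)\asymp\Phi(2m)\asymp\Phi(m)$, which is unbounded.

4.⇒1. Use the unit basis of $c_0$, or Theorem 3.1.

Theorem 3.1 also shows that every unbounded $w\asymp\varphi$ occurs. Conversely, suppose condition 1 holds, and let $|A|=2m$. For $p\in\Sigma_m$, the vector $\mathbf 1_A-p\in\Sigma_{3m}$ has at least $m$ coefficients equal to $1$. So (22) gives $\sigma_m(\mathbf 1_A)\gtrsim\Phi(m)$. With (4), we get $m^\alpha\Phi(m)\asymp\|\mathbf 1_A\|_{\mathcal A^\alpha_s}\asymp m^\alpha w_m$. Hence $w\asymp\Phi\asymp\varphi$ for the spreading model found above. $\square$

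## 5. Approximation with Schauder bases

We give one positive and one negative result. They do not amount to a classification of the spaces in which a Schauder basis can be used. The positive result requires projections only onto finite-dimensional subspaces.

**Theorem 5.1.** *Suppose that $X$ has a Schauder basis and that $\{u_k\}$ generates a spreading model $U\ne\ell_1$. Suppose also that there are admissible sets $A$ of arbitrarily large cardinality for which the spaces $\operatorname{span}\{u_k:k\in A\}$ are uniformly complemented in $X$. Then the basis in Theorem 3.1 can be chosen to be a Schauder basis.*

Recall that $X$ is an *$\mathcal L_\infty$-space* if, for some $\lambda$, each finite-dimensional subspace lies in a subspace $\lambda$-isomorphic to some $\ell_\infty^d$. The spaces $C(K)$ are examples. Separable $\mathcal L_\infty$-spaces have Schauder bases [12]. Bourgain and Delbaen [5] constructed one, which we call $X_{BD}$, with the Schur property: its weakly convergent sequences converge in norm.

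**Theorem 5.2.**

1. *If an $\mathcal L_\infty$-space has a Schauder basis with $\mathcal A^\alpha_s=\mathcal G^\alpha_s$ as sets for some $\alpha,s$, then it is isomorphic to $c_0$.*
2. *If $\alpha<1/3$, no Schauder basis of $X_{BD}$ satisfies $\mathcal A^\alpha_s=\mathcal K^{1/\alpha}_s(w)$, for any $s$ and any weight $w$.*
3. *No basis of $X_{BD}$ has the sandwich property (3).*

All three statements come from one lemma.

**Lemma 5.1.** *Let $\mathcal S$ be a basis of an $\mathcal L_\infty$-space, and let $|A|=N$. There is an $f$ supported on $A$ with*
$$c^\star_{\lceil N/2\rceil}(f)\ge\tfrac12,\qquad\|f\|\lesssim\|P_A\|\,\Phi(N)^{2/3}.$$

*Proof of Theorem 5.1.* We keep the blocks $B_n$ of Section 3, and use a regrouping of the type found in [12]. Let $\{e_i\}$ be a Schauder basis of $X$. Since $\varphi(m)/m\to0$, (5) implies that $\{u_k\}$ is weakly null. By (5) again, subsets of the given sets $A$ also span uniformly complemented subspaces.

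We construct successive intervals of $\{e_i\}$ with spans $H_1,H_2,\dots$, uniformly complemented subspaces $F_r\subset H_r$, and successive intervals $J_1,J_2,\dots$ of $\mathbb N$. Start with $H_1=\operatorname{span}\{e_1\}$, $F_1=\{0\}$ and $J_0=\emptyset$.

Given $H_r$ and $F_r$, let $J_r$ have length $|J_{r-1}|+\dim H_r$. From one of the sets $A$ select
$$\dim F_r+\sum_{n\in J_r}M_n$$
vectors $u_k$. Take $\min A$ larger than all earlier indices, and larger than $2N_{n+2}$ for all $n\in J_r$. If $\min A$ is large enough, an arbitrarily small perturbation moves the selected vectors into the span $H_{r+1}$ of the next interval of $\{e_i\}$, which we take sufficiently long. Let $F_{r+1}$ be the span of the perturbed vectors. We make the sum of all perturbations so small that (5) and uniform complementation persist.

The first $\dim F_r$ of these vectors span a space $\widetilde F_r$, uniformly isomorphic to $F_r$. Label the others, in order, as $y_k$ with $k\in B_n$, $n\in J_r$. Then condition (a) of Lemma 3.3 holds. Put
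$$Y_r=\sum_{n\in J_r}V_n,\qquad W_r=\operatorname{span}\{\bar y_n:n\in J_r\},\qquad W_0=\{0\}.$$
Let $H_r'$ be the kernel in $H_r$ of the projection onto $F_r$. By Theorem 2.1(3),
$$H_{r+1}=\widetilde F_r\oplus Y_r\oplus W_r\oplus H'_{r+1}$$
with uniformly bounded projections.

Now set $Z_r=W_{r-1}\oplus H'_r\oplus\widetilde F_r$. Regrouping the summands shows that $Z_1,Y_1,Z_2,Y_2,\dots$ is a Schauder decomposition of $X$. The space $Z_r$ is uniformly isomorphic to $W_{r-1}\oplus H_r$. It therefore has dimension $|J_r|$, and it has a normalized basis $\{z_n\}_{n\in J_r}$ with basis constant bounded independently of $r$.

It follows that the spaces $\operatorname{span}\{z_n\}\oplus V_n$, $n\ge1$, form a Schauder decomposition of $X$, with uniformly bounded projections onto the two summands. Define $g_k$ by (16). For $c$ supported on $B_n$, with mean $\bar c$ on that block, (6) gives
$$\Big\|\sum c_kg_k\Big\|\asymp\|(c-\bar c)|_{B_n}\|_U+|\lambda_n(c)|\asymp\|c\|_U.$$
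So $\{g_k\}$ is a quasi-normed Schauder basis, and (b) holds. Condition (c) holds because $V_j$ lies in the span of $\{g_k\}_{k\in B_j}$. Lemmas 3.3 and 3.1 finish the proof. $\square$

*Proof of Lemma 5.1.* Place the $g_k$, $k\in A$, in a subspace identified with $\mathbb R^d$ in such a way that $\|x\|_\infty\le\|x\|\le\lambda\|x\|_\infty$. For each coordinate $t$ we have $\sum_{k\in A}|g_k(t)|\le\Phi(N)$, hence $\sum_{k\in A}g_k(t)^2\le b\Phi(N)$.

Let $\xi=\mathbf 1_{\eta A}$ with independent random signs. Let $\zeta$ be obtained by truncating each coordinate of $\xi$ to $[-L,L]$. Then
$$\mathbb E|\xi(t)-\zeta(t)|\le L^{-3}\,\mathbb E\,\xi(t)^4\le3b^2\Phi(N)^2L^{-3}.$$
On our subspace, $g_k^*$ is given by a vector of $\ell_1^d$-norm at most $\lambda b$. Choose $L^3=12\lambda b^3\Phi(N)^2$. Then $\mathbb E|\eta_k-g_k^*(\zeta)|\le1/4$ for each $k\in A$.

By Markov's inequality, for some choice of signs $|g_k^*(\zeta)|\ge1/2$ for at least half of the $k\in A$. Since $\|\zeta\|\le\lambda L$, we can take $f=P_A\zeta$. $\square$

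*Proof of Theorem 5.2.* Let $f$ be given by Lemma 5.1 for $A=\{1,\dots,N\}$. For a Schauder basis, $\|f\|\lesssim\Phi(N)^{2/3}$.

In part 1, (22) gives $\Phi(N)\lesssim\|f\|\lesssim\Phi(N)^{2/3}$. So $\Phi$ is bounded, and the space is isomorphic to $c_0$.

A basis of $X_{BD}$ has no norm Cauchy subsequence, hence no weakly Cauchy subsequence. Rosenthal's theorem then gives $\Phi(N)\asymp N$. The equality in part 2, with (4), would imply
$$N\lesssim\sup_{|D|\le N,\ \eta}\|\mathbf 1_{\eta D}\|_{\mathcal A^\alpha_s}\lesssim N^\alpha w_N\lesssim\|f\|_{\mathcal A^\alpha_s}\lesssim N^{\alpha+2/3}.$$
This is impossible for $\alpha<1/3$.

In part 3, property (3) would give $\|P_A\|\lesssim\log(N+1)$, and then $N\lesssim\|f\|\lesssim N^{2/3}\log(N+1)$. This is impossible too. $\square$

**Remark 5.1.** No $\alpha$-greedy basis of $X_{BD}$ satisfies (10) with $\varepsilon_m=0$, or with $\varepsilon_m=2^{-m}$ and $\omega_m$ bounded.

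Indeed, either version would give $\|P_\Lambda f\|\lesssim\|f\|$ for finitely supported $f$ and greedy $\Lambda$. In the first case, take $m=1$. In the second, apply (10) to $f+c_1^\star(f)\mathbf 1_A$, where $|A|=m$ and $A$ is disjoint from the support of $f$, and let $m\to\infty$. Sets $\Lambda$ of bounded size cause no difficulty. Applying (22) to $P_\Lambda f$ with $m=N=|\Lambda|$ would then give (3) for finitely supported $f$, and by density for all $f$. This contradicts Theorem 5.2(3).

## 6. Examples

We begin with a class that includes the super-reflexive spaces considered in [11].

**Corollary 1.** *If $X$ has finite cotype, there are a basis and a weight $w$ such that $\mathcal A^\alpha_s=\mathcal G^\alpha_s=\mathcal K^{1/\alpha}_s(w)$ for all $\alpha,s$.*

*Proof.* A space with spreading model $c_0$ contains the spaces $\ell_\infty^n$ uniformly, so it has no finite cotype. Apply Theorems 2.1(1) and 3.1. $\square$

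Next we turn to classical Lorentz spaces and to the uniform norm.

**Corollary 2.** *If $X$ contains a subspace isomorphic to $\ell_p$, $1\le p<\infty$, then it has a basis such that, for all $\alpha,s$,*
$$\mathcal A^\alpha_s=\mathcal G^\alpha_s=\mathcal K^\tau_s,\qquad1/\tau=\alpha+1/p. \tag{25}$$
*In particular, $C[0,1]$ has such a basis for each $p\in[1,\infty)$. It also has a Schauder basis with $\mathcal A^\alpha_s=\mathcal K^{1/\alpha}_s$ for all $\alpha,s$. However, none of its Schauder bases is $\alpha$-greedy for any $\alpha>0$.*

*Proof.* Apply Theorem 3.1 with $U=\ell_p$, and recall that $C[0,1]$ contains every separable Banach space. For the Schauder basis use Theorem 5.1 with $U=c_0$. Uniformly isomorphic copies of $\ell_\infty^n$ are always uniformly complemented, by the Hahn–Banach theorem. The last statement follows from Theorem 5.2(1). $\square$

Theorem 1.1 itself holds for suitable Schauder bases in many spaces.

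**Corollary 3.** *Suppose that $X$ has a Schauder basis.*

1. *If $X$ has non-trivial type and contains $\ell_2$, complemented or not, then it has a Schauder basis satisfying (25) with $p=2$.*
2. *If $X$ has type $2$, then it has such a Schauder basis if and only if $\ell_2$ is a spreading model of $X$.*

*Proof.* For part 1 we use Pisier's theorem [17]. It gives a constant $C$ such that, for each $n$, every subspace of $X$ of large enough dimension contains an $n$-dimensional subspace that is $C$-complemented in $X$. Choose mutually orthogonal such subspaces of dimensions $1,2,\dots$ in the copy of $\ell_2$. Their orthonormal bases, listed in succession, satisfy the hypothesis of Theorem 5.1.

In a space of type $2$, uniformly Euclidean subspaces are uniformly complemented [14]. So sufficiency in part 2 also follows from Theorem 5.1.

Conversely, Theorem 4.1 gives a spreading model $U$ with $\varphi(m)\asymp\sqrt m$. By (5), $U$ has type $2$, so $\|c\|_U\lesssim\|c\|_2$. Let $c$ be supported on $[1,n]$, and let $c^{(i)}$, $0\le i<2n$, be its shifts. Their square function equals $\|c\|_2$ on $[n,2n]$. Khinchin's inequality, applied in each coordinate, gives
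$$\varphi(n)\|c\|_2\lesssim\mathbb E\Big\|\sum_i\pm c^{(i)}\Big\|_U\lesssim\sqrt n\,\|c\|_U .$$
Hence $U=\ell_2$. $\square$

Finally, the exceptional case of Theorem 4.1 does occur.

**Corollary 4.** *Let $X$ be Tsirelson's original space [21], or a closed infinite-dimensional subspace of $c_0$ not isomorphic to $c_0$. Then $X$ has a basis with $\mathcal A^\alpha_s=\mathcal K^{1/\alpha}_s$ for all $\alpha,s$, but no basis of $X$ is $\alpha$-greedy for any $\alpha>0$.*

*Proof.* These spaces do not contain $\ell_1$. As in the proof of Lemma 3.2, every spreading model is therefore generated by a weakly null sequence. Such a sequence has a subsequence that is a small perturbation of a block sequence of the unit vectors. In $c_0$ and in Tsirelson's space, any $n$ successive blocks supported beyond $n$ satisfy $\|x_1+\dots+x_n\|\le2\max\|x_i\|$. So $c_0$ is the only spreading model, and Theorems 3.1 and 4.1 apply. $\square$
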